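# Depth Collapse: Norm-Bounded Transformers on Single-Step and Sparse RASP Programs with Independent Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

A RASP compiler spends one attention layer on each step of a program. We ask whether a model with many more layers could be far narrower. We consider constant-depth softmax transformers whose *size* $s$ bounds the width, heads, activations and Lipschitz constants, but not the number of MLP neurons. We take $s$ at least logarithmic in the context length and vocabulary size.

For independent tokens and squared loss averaged over positions, we prove two depth reductions. On any single select-aggregate operation, every $L$-layer model is matched, up to loss $1/s$, by an unmasked two-layer model of size $s^{O(L^2)}$. One layer does not always suffice. On any task where resampling a token changes $O(1)$ outputs in mean square, $O(1/\varepsilon)$ unmasked layers come within $\varepsilon+1/s$, at size polynomial in $s$ for fixed $\varepsilon$ and $L$. This covers constant-depth RASP programs with sparse selectors.

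We also obtain worst-case results for composite selectors. Boolean formulas of selectors compile at polynomial size into some constant number of layers if and only if they compile into one. Bounded-depth formulas compile into one layer of quasi-polynomial size.

## 1 Introduction

Tracr (Lindner et al., 2023) turns RASP programs (Weiss et al., 2021) into transformers with a known mechanism. Such models are informative about learned ones only if a learned model has no much cheaper way to do the same job.

Lindner et al. met this issue twice. They excluded Boolean combinations of selectors, for which they found no efficient attention head. They also saw compressed models depart from the compiled computation. Both observations raise the same question: if a program is expensive to compile step by step, can a deeper model implement it cheaply in some other way?

A deep model has many options. It can adapt its queries to the context, relay information through unrelated tokens, and search in stages. We show that, in a broad setting, these options are worth at most a polynomial in size. In this setting tokens are independent, loss is averaged over positions, and size charges for norms but not for MLP neurons. Our results are:

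1. Two unmasked layers match any constant depth on every select-aggregate operation, and two is optimal (Section 4.1).
2. For tasks in which a token affects few outputs, including sparse multi-step programs, a number of layers determined by the task and the accuracy matches any constant depth (Section 4.2).
3. With no assumption on the inputs, an efficient constant-depth compiler for Boolean formulas of selectors would yield an efficient one-layer compiler. For bounded-depth formulas a quasi-polynomial one exists (Section 5).

The main idea is to run the deep model in advance on a few random contexts, and to record how each possible token would disturb each run. Two tokens can interact only if their disturbances come into contact. Contact is rare, and attention can detect it directly, whichever layer of the deep model it occurs in.

## 2 Background

### 2.1 Transformers and Their Size

An input is a sequence $w\in\Sigma^n$. An *item* is a pair of a position and a token. A transformer of size $s$ embeds each item as an arbitrary state $h_u\in[-s,s]^s$. Each layer has at most $s$ heads, and each head computes
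$$o_u=\sum_v \operatorname{softmax}_v\big(\langle Q(h_u),K(h_v)\rangle\big)\,V(h_v).$$
The sum is over the positions *visible* to $u$: all of them in an unmasked model, and $v\le u$ in a causal one. The layer replaces $h_u$ by a function $F$ of $h_u$ and the head outputs.

The maps $Q,K,V,F$ take values in $[-s,s]^s$ and are $s$-Lipschitz in the maximum norm. They are otherwise arbitrary and may depend on the position. The output $T_i(w)$ is the first coordinate of the last state at $i$, clipped to $[0,1]$.

An ordinary $L$-layer transformer whose width, head count and parameter norms are at most $s$ has size $s^{O(L)}$ in this sense. Our results are informative when $s$ is small compared with $n$, for example polylogarithmic.

### 2.2 RASP Tasks

A *task* is a map $f:\Sigma^n\to[0,1]^n$. A *select-aggregate operation* consists of an arbitrary relation $P$ on items, called the selector, and a value in $[0,1]$ for each item. Its output $f_i(w)$ is the mean value of the input items selected by $(i,w_i)$, or $0$ if there are none.

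Tokens are drawn independently, with $w_j\sim\mu_j$. The $\mu_j$ are arbitrary, so a beginning-of-sequence token is allowed. The loss is
$$\mathcal L(T)=\frac1n\sum_i\mathbb E\,\big(T_i(w)-f_i(w)\big)^2 .$$
A *random item* is $(i,w_i)$ with $i$ uniform.

In the depth reductions we assume $s\ge2+\log_2(n|\Sigma|)$. We fix an integer $r\ge1$, which is $1$ except for multi-step tasks, and write "poly" for a quantity bounded by $s^{O_r(L^2)}$.

### 2.3 What One Layer Can Retrieve

A *test* of size $m$ is a relation $\langle\mathbf q(x),\mathbf k(y)\rangle=0$, where $\mathbf q,\mathbf k$ are arbitrary maps into $\{-m,\dots,m\}^m$. A relation is *$m$-simple* if it is a union of at most $m$ such tests.

A condition on one argument is a test, and so is equality of bit strings. Comparison of $m$-bit integers is $O(m)$-simple, by splitting on the first differing bit. The intersection of two tests is the test
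$$\langle\mathbf q_1,\mathbf k_1\rangle+(m^3+1)\langle\mathbf q_2,\mathbf k_2\rangle=0 .$$
So polynomially many unions and a constant number of intersections cost only a polynomial.

**Lemma 2.1 (Fetching).** *Suppose that states are $m$-bit strings and that each state holds at most $m$ entries with $m$-bit labels. Fix an $m$-simple relation between states and entries. In one unmasked layer of size $(m\log n)^{O(1)}$, every position can learn the distinct labels of the entries related to it, or learn that there are more than $m$. Its new state can be any function of this and its old state, with values in $\{0,1\}^{m^{O(1)}}$ or $[0,1]$.*

Appendix A gives the proof.

## 3 Recompiling a Deep Transformer

We prepare an $L$-layer model $T$ of size $s$ in three steps. The proofs are in Appendix B.

**1. Replace attention by pointers.** A *pointer network* has discrete states, initially determined by each position's item. Each layer has several *slots*. In a slot, position $u$ points to the visible position $v$ that maximises the score
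$$\eta^2\langle\mathbf q_u(h_u),\mathbf k_v(h_v)\rangle+\xi_v .$$
The vectors are integral, and the fixed offsets $\xi_v$ exclude ties. The next state of $u$ is a function of its own state and the states it points to. The *record* $\mathrm{rec}_u$ lists all states of $u$, its pointers, and the states that they fetch.

**Lemma 3.1.** *There is an $L$-layer pointer network with outputs $g_i\in[0,1]$ and $\mathcal L(g)\le\mathcal L(T)+O(1/s)$. Its total number of slots $J$, its record lengths, and the dimensions and entries of its vectors are $s^{O(L)}$.*

**2. Insert tokens into a background.** A *background* $z$ is an independent sample from the input distribution. For a set $A$ of items at distinct positions, let $z^A$ be $z$ with those items written in. When an input $w$ is given, we identify positions with their items in $w$. Define
$$S(A)=A\cup\{u:\mathrm{rec}_u(z^A)\ne\mathrm{rec}_u(z)\}.$$
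Let $N(A)$ consist of $S(A)$ and all positions that members of $S(A)$ point to on $z^A$. Finally, put
$$D_u=\{u\}\cup\{j:\mathrm{rec}_u(z^{B\cup\{j\}})\ne\mathrm{rec}_u(z^B)\text{ for some }|B|\le2r+1\},$$
and $\kappa=\max_u|D_u|$. If $|A|\le r+1$ and $u\in S(A)$, then $A$ meets $D_u$.

**Lemma 3.2.** $\mathbb E_{z,w}\,\kappa^{2r+2}\le\mathrm{poly}$.

**3. Detect contact.** For $u\in S(A)$ and $v\in S(B)$, we say that $(A,u)$ *touches* $(B,v)$ if one of the following holds.

- **(T1)** $v=u$, or $u$ points to $v$ on $z^A$.
- **(T2)** $v$ is visible to $u$ and, in some slot, the score formed from the state of $u$ on $z^A$ and the state of $v$ on $z^B$ exceeds the winning score of $u$ on $z^A$.

The sets $A$ and $B$ are *in contact* if some such pair touches in either direction. This definition uses only the two separate runs.

**Lemma 3.3.** *Fix $z$.*

*(a) Touching is a poly-simple relation.*

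*(b) Suppose no two of $A_1,\dots,A_p$ are in contact. On $z^{A_1\cup\dots\cup A_p}$, each $u\in S(A_t)$ has the same record as on $z^{A_t}$. Every other position has the same record as on $z$.*

*(c) Suppose $A,B$ are sets of at most $r+1$ input items that are in contact. Then, after possibly exchanging them, $B$ meets $D_u$ for some $u\in N(A)$.*

By (b), interaction requires contact. By (c) and Lemma 3.2, contact is rare. By (a), attention can find it.

## 4 How Many Layers Does a Program Need?

### 4.1 One Select-Aggregate Operation

**Theorem 4.1.** *Take any select-aggregate operation on independent tokens, and any $L$-layer transformer $T$ of size $s\ge2+\log_2(n|\Sigma|)$. There is an unmasked two-layer transformer $T'$ of size $s^{O(L^2)}$ with*
$$\mathcal L(T')\le\mathcal L(T)+1/s .$$
*One layer suffices if every item is selected by at most $s$ other positions in expectation.*

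The model $T$ need not be accurate, and its attention need not resemble the selector. The model $T'$ always has the same mechanism. Its first layer distributes copies of tokens over the context. Its second layer retrieves a short list of candidates, which the MLP checks against the selector.

The copying layer cannot be removed in general.

**Proposition 4.2.** *For every large square $n$ there is a select-aggregate operation with $|\Sigma|=n$ that two layers of size $(\log n)^{O(1)}$ compute exactly. Every one-layer model with loss at most $1/5$ on uniform tokens has size $n^{\Omega(1)}$.*

Both results are proved in Appendix C.

### 4.2 Multi-Step Programs

Let $w^{(j)}$ be $w$ with token $j$ resampled. The *fan-out* of a task is
$$\Phi(f)=\Big(\frac1n\sum_j\mathbb E\,\|f(w)-f(w^{(j)})\|_2^4\Big)^{1/2}.$$
For Boolean outputs, this is the root mean square number of outputs changed by resampling a random token.

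Let $\mathrm{tail}_r(f)$ be the least loss of a predictor whose $i$-th output is a sum of terms, each depending on $w_i$ and at most $r$ other tokens. This predictor need not be efficient in any sense.

**Theorem 4.3.** *Let $T$ be an $L$-layer transformer of size $s\ge2+\log_2(n|\Sigma|)$. Let $f$ be any task on independent tokens with $\Phi(f)\le s$. For every $r\ge1$ there is an unmasked transformer $T'$ with $3r$ layers and size $s^{O_r(L^2)}$ such that*
$$\mathcal L(T')\le\mathcal L(T)+\mathrm{tail}_r(f)+1/s .$$
*Moreover, $\mathrm{tail}_r(f)\le\Phi(f)/(2r)$.*

A RASP program has *depth* $c$ if every path in its computational graph contains at most $c$ aggregations. It has *degree* $d\ge1$ if there is a symmetric relation $\Gamma$ on items with two properties:

- Its selectors only ever join distinct positions whose items are $\Gamma$-related.
- Each item is related to at most $d$ input items at other positions, in expectation.

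Within $\Gamma$, the selectors may depend arbitrarily on intermediate variables.

**Corollary 4.4.** *Fix $c,d$ and $0<\varepsilon<1$. Take a program of depth $c$ and degree $d$ on independent tokens, with outputs in $[0,1]$. Every model $T$ as above is matched, up to loss $\varepsilon+1/s$, by an unmasked model with $O((c+1)^{3/2}d^c/\varepsilon)$ layers and size $s^{O_{c,d,\varepsilon}(L^2)}$.*

The number of layers is independent of $L$, of the vocabulary, and of the difficulty of the predicates. Appendix D contains the proofs.

## 5 Compiling Composite Selectors

A *formula selector* of size $k$ is a Boolean formula with $k$ leaves, each a bit determined by the query item or by the key item. Boolean formulas in comparisons between variables have this form, at a cost polynomial in the bit length. In this section, error means the largest error over all inputs and positions.

**Theorem 5.1.** *The following are equivalent.*

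*(A) There is a constant $L$ such that, for all $k$ and $n$, every select-aggregate operation with a formula selector of size $k$ has an $L$-layer model of size $(k\log n)^{O(1)}$ and error at most $1/10$.*

*(B) For all $k,n$ and $0<\gamma<1/2$, every such operation has a one-layer model of size $(k\log n/\gamma)^{O(1)}$ and error at most $\gamma$.*

So a compiler gains nothing, beyond a polynomial, by spreading a composite selector over a constant number of layers. We do not decide whether (A) and (B) hold. For bounded-depth formulas, a theorem of Beigel and Tarui (1994) comes close to (B).

**Proposition 5.2.** *If the formula has constant depth, with unbounded fan-in, then one layer of size $2^{(\log k)^{O(1)}}(\log(n/\gamma))^{O(1)}$ achieves error $\gamma$.*

This construction uses many heads. For an AND of ORs, a single head that scores selected keys above all others can require dimension $2^{\Omega(k^{1/3})}$, by the sign-rank bound of Razborov and Sherstov (2010). Appendix E proves Theorem 5.1 and Proposition 5.2.

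## 6 Related Work

Lindner et al. (2023) prove an obstruction to combining two selectors by `or` in one head. Adler (2025) bounds the capacity of one attention layer to recognise a relation on tokens, and Rajaraman et al. (2026) study the number of heads needed in one layer. Amsel et al. (2025) study whether heads and depth can compensate for low rank in nearest-neighbour retrieval. Yu et al. (2026) separate one layer from two on retrieval targets. In our setting, Theorem 4.1 rules out any further superpolynomial separation between constant depths for a single selector.

Depth does help on other tasks and in other models (Sanford et al., 2024; Chen et al., 2024; Yang et al., 2025). Those separations use tasks whose number of steps grows with the depth. Huang et al. (2026) decompile transformers into programs by following their layers. We know of no earlier result that reduces an arbitrary norm-bounded model to a depth determined by the task.

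Several ingredients are borrowed. The circuit simulation of hard attention follows Hao et al. (2022), and we analyse it with the switching lemma (Håstad, 1986; Linial et al., 1993). Hahn and Rofin (2024) relate transformer norms to sensitivity. Planting a few elements in a random input and following how their effects merge is inspired by Rossman (2008). Equality matching by attention and routing by hashing appear in Sanford et al. (2023, 2024). Theorem 5.1 uses Kilian's (1988) randomisation of Barrington's (1989) programs. The new step is to express contact by tests, which turns the analysis of a deep model into a shallow algorithm.

## 7 Discussion & Conclusion

For single selectors and sparse programs on independent tokens, the depth needed to match a norm-bounded transformer is set by the task, up to a polynomial change in size.

**Applications.** A superpolynomial size lower bound for two layers on a select-aggregate task, in our model, now extends to every constant depth. The theorems also limit what compression can achieve. However a norm-bounded model was obtained, its performance on these tasks is matched by a polynomially larger model with a known mechanism.

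**Limitations.** Our models use MLPs as lookup tables, which can be very large, and they use unmasked attention. They match the loss of the original model and need not share its internal computation. Lipschitz constants count towards size, so the bounds say little about models that amplify signals of order $1/n$. Theorems 4.1 and 4.3 use independence and the average over positions, and do not cover a loss measured only at the last token. We do not know whether the fan-out assumption in Theorem 4.3 can be dropped.

## Appendix A: Fetching with Attention

We use two conventions in all proofs. First, a Lipschitz map need only be specified on the arguments that occur, since it extends coordinatewise by McShane's theorem and clipping. Second, it suffices to prove Theorems 4.1 and 4.3 with $O_r(s^{-1/2})$ in place of $1/s$, since $s$ can be replaced by a fixed power of itself.

*Proof of Lemma 2.1.* We first show that one head can decide whether any position passes a test of size $m$. The penalty
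$$\langle\mathbf q_u,\mathbf k_v\rangle^2=\langle\mathbf q_u^{\otimes2},\mathbf k_v^{\otimes2}\rangle$$
is an integer in $[0,m^6]$. Use the query $-\ln(3nm^6)\,\mathbf q_u^{\otimes2}$, with key and value $\mathbf k_v^{\otimes2}$. Then $\langle\mathbf q_u^{\otimes2},o_u\rangle$ is at most $1/3$ if some penalty vanishes, and at least $1$ otherwise.

Two arguments of the update with different states are at distance at least $1$. Two with the same state and different answers are at distance at least $2/(3m^4)$. So any function of the state and the answers, with entries in $[0,1]$, is $m^{O(1)}$-Lipschitz.

A nonzero difference of labels has fewer than $m$ prime factors. Hence any set of at most $m+1$ labels has distinct residues modulo one of the first $m^3$ primes. For each such prime, each residue, each bit index and each bit value, ask whether a related entry has a label with that residue and that bit. These questions take $m^{O(1)}$ tests.

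If some prime has more than $m$ occupied residues, report overflow. Otherwise there are at most $m$ labels. A prime with the most occupied residues then separates them, and the answers spell them out. ∎

## Appendix B: Pointer Networks

*Proof of Lemma 3.1.* Round states, queries and keys to multiples of $\eta$, where $1/\eta$ is an integer. Replace each head by $R$ slots. Draw the offsets $\xi_v$ independently for every slot and position from the standard Gumbel distribution. Almost surely no two offsets in a slot differ by a multiple of $\eta^2$, so no input has a tie.

Condition on the input and the earlier layers. By the Gumbel-max identity, the $R$ pointers of $u$ are independent samples from the softmax of the rounded logits. Use the mean of their values as the head output. By Hoeffding's inequality, $R=O(s^2\eta^{-2}\log(nLs))$ makes all these means accurate to $\eta$, except with probability $1/s$.

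Let $E_\ell$ be the largest error in a state after layer $\ell$. The next logits have error at most $2s^2(sE_\ell+\eta)$, and the softmax distributions have $\ell_1$ error at most twice that. The bounds on $V$ and $F$ now give
$$E_{\ell+1}+\eta\le s^{O(1)}(E_\ell+\eta).$$
A suitable $\eta=s^{-O(L)}$ gives $E_L\le1/s$. The expected increase in loss is therefore $O(1/s)$, and we fix offsets that achieve this. ∎

*Proof of Lemma 3.2.* We use the iterated switching lemma in the following form. Take an unbounded fan-in Boolean circuit with $M$ gates and depth $H$. Leave each variable free with probability $p=(Ct)^{-H}$, where $C$ is an absolute constant, and fix the others uniformly. Except with probability $M2^{-t}$, every gate then has a decision tree of depth at most $t$.

Put $k=2r+2$. Generate $(z,w)$ by drawing two independent inputs and letting uniform bits $\sigma_j$ decide which of the two tokens at $j$ goes to $z$. Fix the two inputs. Replacing $z$ by $z^B$ now means flipping $\sigma$ on $B$.

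All record bits are computed from $\sigma$ by one circuit of depth $O(L)$ and size $M=2^{s^{O(L)}}$. Indeed, a comparison of two scores depends on three states, and can be written as a DNF. The event that $v$ wins is an AND of comparisons. A fetched bit is an OR over possible winners. The update is another DNF.

Choose $t=s^{O_r(L)}$ with $M2^{-t}\le n^{-k-1}$, and fix the variables that are not free according to $\sigma$. By Markov's inequality, for all but an $n^{-k}$ fraction of $\sigma$, the restriction fails with conditional probability at most $1/n$.

Fix such a $\sigma$ and a position $u$. For each $j\in D_u\setminus\{u\}$ choose a witness $B$, and call $j$ *caught* if $B\cup\{j\}$ is free. This has probability at least $p^k$. If the restriction succeeds, a caught $j$ is queried by the tree of some record bit, on an input within distance $k-1$ of $\sigma$. Such inputs follow at most $(t+1)^{k-1}$ paths in each tree. If records have $\beta$ bits, taking expectations gives
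$$p^k(|D_u|-1)\le\beta(t+1)^k+1 .$$
So $\kappa\le\mathrm{poly}$ except with probability $n^{-k}$. Always $\kappa\le n$, and the claim follows. ∎

*Proof of Lemma 3.3.* (a) Condition (T1) is a union of $J+1$ equalities. For (T2), take a union over slots and over the $s^{O(L)}$ possible values of the inner product. Having a given value is a test. Given that value, the score condition compares the rank of $\xi_v$ among the slot's offsets with a number determined by $(A,u)$. Visibility is at most one more comparison.

(b) Since (T1) fails, $N(A_t)$ and $S(A_{t'})$ are disjoint for $t\ne t'$. We use induction on the layer. The claim holds for the initial states.

Let $u\in S(A_t)$ and fix a slot. The query of $u$ is as on $z^{A_t}$. So is the state of every position outside the other sets $S(A_{t'})$, including the winner on $z^{A_t}$. A position in $S(A_{t'})$ has its state from $z^{A_{t'}}$, and loses because (T2) fails. Thus $u$ has the same pointer and fetches the same state as on $z^{A_t}$.

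Now let $u$ lie in no $S(A_t)$. Its query, its winner and the winner's state agree on $z$ and on every $z^{A_t}$. In the combined run, each position has its state from one of these runs. So the winner keeps its score and every rival still loses.

(c) If (T1) holds from $A$ to $B$, some $u\in N(A)$ lies in $S(B)$, and so $B$ meets $D_u$. The other direction is symmetric.

Otherwise consider the first layer in which (T2) holds in either direction, say from $(A,u)$ to $(B,v)$. The induction in (b) applies to all earlier layers. So on $z^{A\cup B}$, position $v$ outscores the position that wins on $z^A$. Hence $\mathrm{rec}_u(z^{A\cup B})\ne\mathrm{rec}_u(z^A)$. Inserting the items of $B$ one at a time shows that $B$ meets $D_u$. ∎

## Appendix C: One Select-Aggregate Operation

A *filter* of size $m$ assigns $c(b)\le n$ copies to each item $b$, and specifies an $m$-simple relation between items and copies. An item $a$ *reaches* $b$ if it is related to some copy of $b$. We require two bounds: a random item has at most $m$ copies in expectation, and a random position reaches at most $m$ other input items in expectation.

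**Lemma C.1.** *In the setting of Theorem 4.1, there are a filter of size poly and a $[0,1]$-valued predictor with loss at most $\mathcal L(T)+O(s^{-1/2})$. The predictor uses only a position's own item and the other items that it both selects and reaches. One copy per item suffices if $L=1$, or if every item is selected by at most $s$ other positions in expectation.*

*Proof.* **The filter.** For $a=(i,x)$ and $b=(j,y)$ with $i\ne j$, define
$$e(a,b)=\mathbb E_z\big(g_i(z^{\{a,b\}})-g_i(z^{\{a\}})\big)^2 .$$
By Lemma 3.3(b), $e(a,b)$ is at most the probability that $a$ and $b$ are in contact. For any $z,w$ we have $\sum_j|S(\{j\})|\le n\kappa$. By Lemma 3.3(c), at most $2(J+1)n\kappa^2$ ordered pairs of input items are in contact.

Put $\tau=s^{-4}$ and $M=2s\,\mathbb E\kappa/\tau$. Call $a$ *exceptional* if $\Pr_z[|S(\{a\})|>M]>\tau/2$. By Markov's inequality, a random item is exceptional with probability at most $1/s$.

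Draw $R=O(s/\tau)$ backgrounds, and let $c(b)$ be the largest value of $|S(\{b\})|$ among them. In each background, copy $t$ of $b$ represents the $t$-th element $v$ of $S(\{b\})$, if there is one. Relate $a$ to this copy if, in some background with $|S(\{a\})|\le M$, some $(\{a\},u)$ touches or is touched by $(\{b\},v)$. This relation is poly-simple.

If $a$ is not exceptional and $e(a,b)\ge\tau$, each background makes $a$ reach $b$ with probability at least $\tau/2$. There are at most $2^{2s}$ pairs, so with probability at least $3/4$ this happens for all such pairs. By Markov's inequality and Lemma 3.2, we can fix backgrounds for which both required expectations are also at most some $m=\mathrm{poly}$.

**Items that select many keys.** Condition on the item $a$ at position $i$, and let $\lambda$ be the expected number of selected items. Suppose $\lambda>s$. Let $\bar v$ be the expected sum of selected values divided by $\lambda$.

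The sum of (value $-\,\bar v$) over selected items has mean zero and variance at most $\lambda$. By Chebyshev's inequality, fewer than $\lambda/2$ items are selected with probability at most $4/\lambda$. So the constant prediction $\bar v$ has squared error at most $8/s$.

**Items that select few keys.** Suppose $\lambda\le s$ and $a$ is not exceptional. For $j\ne i$, let $\psi_j=w_j$ if $a$ selects $(j,w_j)$, and $\psi_j=\bot$ otherwise. Let $\varphi_j=w_j$ if $a$ both selects and reaches it, and $\varphi_j=\bot$ otherwise. Set
$$G=\mathbb E[g_i\mid\psi],\qquad G'=\mathbb E[g_i\mid\varphi].$$
Since $f_i$ is determined by $\psi$, the loss of $G$ is at most that of $g_i$. We predict $G'$, and must show that it is close to $G$.

Call a token at $j$ *hidden* if it is selected but not reached. Put
$$\epsilon_j=\sum_{y\text{ hidden}}\mu_j(y)\,e(a,(j,y)),\qquad \epsilon=\sum_j\epsilon_j\le s\tau=s^{-3}.$$
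Let $q_j=\Pr[\varphi_j=\bot]$, and let $G_y$ be $G$ with $w_j=y$. The Efron–Stein inequality, applied conditionally on $\varphi$, gives $\mathbb E(G-G')^2\le\sum_jI_j$. Here $I_j=0$ if $q_j=0$, and otherwise
$$I_j=\frac1{2q_j}\sum_{y,y'}\mu_j(y)\mu_j(y')\,\mathbb E(G_y-G_{y'})^2 ,$$
with both tokens ranging over those that give $\varphi_j=\bot$.

A term vanishes unless $y$ or $y'$ is hidden. For hidden $y$, Jensen's inequality gives
$$\sum_{y'\in\Sigma}\mu_j(y')\,\mathbb E(G_y-G_{y'})^2\le e(a,(j,y)).$$
Thus $I_j\le\min(q_j,\epsilon_j/q_j)\le\sqrt{\epsilon_j}$. At most $2s$ positions have $q_j<1/2$. Therefore
$$\mathbb E(G-G')^2\le2\epsilon+\sqrt{2s\epsilon}=O(1/s).\tag{1}$$
Replacing $G$ by $G'$ costs $O(s^{-1/2})$ in loss. Exceptional items cost at most $1/s$.

**One copy.** If $L=1$, inserting $b$ changes the record of $i$ only if $(\{a\},i)$ touches $(\{b\},j)$. We can use this single relation in place of contact.

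Suppose instead that each item is selected by at most $s$ other positions in expectation. Make the items with $c(b)>s^4m$ unreachable. A random item is of this kind with probability at most $s^{-4}$, so the average of $\epsilon$ over $a$ grows by at most $s^{-3}$. By concavity, (1) still holds on average. Merge the copies of each remaining item by taking a union of tests. ∎

*Proof of Theorem 4.1.* Take the filter of Lemma C.1, of size $m$. Give each item $b$ an independent uniform shift $\theta(b)$, and assign its copy $t$ to position $\theta(b)+t$ modulo $n$.

Except with probability $1/s$, the input items have at most $smn$ copies in total. The number assigned to a given position is then a sum of independent indicators with mean at most $sm$. By a Chernoff bound, all these numbers are at most $4sm$, except with probability $ne^{-2s}\le1/s$. Fix shifts with total failure probability at most $2/s$.

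The relation "$u$ is assigned a copy of $b$" is membership in a cyclic interval, so it is poly-simple. In layer 1, each position uses Lemma 2.1 to fetch the items assigned to it. It then holds their copies as entries, labelled by their items.

In layer 2, each position fetches the items that it reaches. Except with probability $1/s$ there are at most $sm+1$. The update evaluates the predictor. With one copy per item, each position holds its own copy and layer 1 is unnecessary. ∎

*Proof of Proposition 4.2.* Let $n=k^2$ and $\Sigma=[n]$. Include each pair in $P_0\subseteq\Sigma^2$ independently with probability $1/k$. There are $\exp(O(nm^3))$ relations on $\Sigma$ that are $m$-simple. By Chernoff bounds we can fix $P_0$ so that all rows and columns have $(1+o(1))k$ entries, and
$$|P_0\cap Z|\le2|Z|/k+O(nm^3)\tag{2}$$
for every $m$ and every $m$-simple $Z$. Position $i$ selects $j$ if $j\le k$ and $(w_i,w_j)\in P_0$. All values are $1$.

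For the upper bound, divide the positions into $k$ blocks of length $k$. In layer 1, block $j$ fetches $w_j$ and stores the tokens that select it, at most two per position. In layer 2, each position looks for its own token among those stored.

For the lower bound, apply Lemma C.1 with $L=1$. Reaching from $i$ to $j$ is an $m$-simple relation on tokens. Summing (2) over $j\le k$ shows that a random position reaches a selected item with probability $O(m^3/k)$. Outside this event, the predictor depends on its own item alone. Any function of that item has loss at least $e^{-1}(1-e^{-1})-o(1)>0.23$. Loss $1/5$ therefore forces $m^3=\Omega(k)$, and so $s=n^{\Omega(1)}$. ∎

## Appendix D: Multi-Step Tasks

### D.1 Gathering the Tokens That Interact

For $A\subseteq[n]\setminus\{i\}$, define
$$\Delta_{i,A}(z,w)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\,g_i(z^{B\cup\{i\}}).$$
Then $g_{i,A}=\mathbb E_z\Delta_{i,A}$ is the $A$-component of the orthogonal (Hoeffding) decomposition of $g_i$, taken conditionally on $w_i$. It depends only on the items in $A\cup\{i\}$. Define $f_{i,A}$ in the same way.

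If $|A|\le r$ and $\Delta_{i,A}\ne0$, then $A\subseteq D_i$. Hence
$$\sum_{|A|\le r}\mathbb E|g_{i,A}|\le K_1:=2^r\,\mathbb E\kappa^r\le\mathrm{poly}.\tag{3}$$

**Lemma D.1.** *Let $0<\delta<1$. For each background $z$ there is a $3r$-layer transformer of size $(s^{L^2}/\delta)^{O_r(1)}$ that gives each position a list of input items and declares some positions dead. The expected fraction of dead positions, over $z$ and $w$, is at most $\delta$. If $|A|\le r$, $\Delta_{i,A}\ne0$ and no member of $A\cup\{i\}$ is dead, then the list at $i$ contains $A$.*

*Proof.* Singletons are *clusters* of level $0$. The clusters of level $t+1$ are those of level $t$, together with all unions of size at most $r+1$ of two disjoint level-$t$ clusters in contact. Every cluster appears by level $r$.

**Clusters suffice.** Suppose that $j\in A$ lies in no cluster $C$ with $i\in C\subseteq A\cup\{i\}$. For $B\subseteq A\setminus\{j\}$, start from the singletons of $B\cup\{i\}$ and merge parts in contact until none remain. Then add $\{j\}$ and continue merging.

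Each further merge involves the part containing $j$, so the part containing $i$ does not change. By Lemma 3.3(b), $g_i(z^{B\cup\{i\}})=g_i(z^{B\cup\{i,j\}})$. This holds for all $B$, so $\Delta_{i,A}=0$. It is therefore enough for $i$ to learn the *live* clusters containing it, meaning those with no dead member.

**The algorithm.** After round $t$, each live position will know all live level-$t$ clusters containing it. There will be at most $m_t$ of them, each with $|S(C)|\le m_t$. Initially, position $j$ dies if $|S(\{j\})|>m_0$. Round $t+1$ uses three layers.

1. Each live position fetches the live clusters in contact with one of its own. It dies if there are more than $m'$. Otherwise it forms the permitted unions, and holds at most $m''=m_t(1+m')$ clusters.
2. Each position learns which members of its clusters have died and discards those clusters. It then dies if a remaining cluster has $|S(C)|>m_{t+1}$.
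3. Each position again discards the clusters with dead members.

Lemma 2.1 implements each layer. For the first, the relation is a union of at most $2m_t^3$ touching relations, so Lemma 3.3(a) applies.

**Few positions die.** Put $K=2\,\mathbb E\kappa/\delta$ and $\delta'=\delta/(4r+2)$. Except with probability $\delta/2$ we have $\kappa\le K$, which we now assume. With $m_0=K/\delta'$, at most $\delta'n$ positions die initially.

At the start of a round there are at most $nm_t$ live clusters. For each such $A$, at most $(J+1)Km_t^2$ live clusters meet $\bigcup_{u\in N(A)}D_u$. By Lemma 3.3(c), at most $2n(J+1)Km_t^3$ ordered pairs are in contact. So
$$m'=2(r+1)(J+1)Km_t^3/\delta'$$
causes at most $\delta'n$ deaths in the first layer.

If $u\in S(C)$, then $C$ meets $D_u$. The clusters remaining in the second layer therefore satisfy $\sum_C|S(C)|\le nKm''$. So $m_{t+1}=(r+1)Km''/\delta'$ causes at most $\delta'n$ further deaths. In total, at most $(2r+1)\delta'n=\delta n/2$ positions die. ∎

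### D.2 Building the Predictor

We need an inequality of Bourgain (1980); see O'Donnell (2014, Section 10.4). Let $F$ be a real function on a product space, with orthogonal components $F^S$. For an absolute constant $c>0$ and independent uniform signs $\chi_j$,
$$\mathbb E\Big(\sum_Sc^{|S|}F^S\prod_{j\in S}\chi_j\Big)^4\le\mathbb E F^4 .$$
Apply this to Gaussian projections of a vector-valued $F$, and then use Jensen's inequality over the signs. This gives
$$\mathbb E\Big(\sum_{|S|\le r+1}\|F^S\|_2^2\Big)^2\le O_r(1)\,\mathbb E\|F\|_2^4.\tag{4}$$

*Proof of Theorem 4.3.* Expectations include a uniform position $i$ unless we sum over it. Sums over $A$ have $|A|\le r$.

**An ideal predictor.** Put $\tau=1/(s^2K_1)$, and call $(i,A)$ *heavy* on $w$ if $|g_{i,A}(w)|\ge\tau$. By (3), a position has at most $K_1/\tau$ heavy sets in expectation. Define
$$U_{i,t}=\sum_{|A|=t}f_{i,A}\,\mathbf 1[(i,A)\text{ heavy}].$$
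Let $p_i$ be the sum over $t\le r$ of the degree-$t$ part of $U_{i,t}$, where degree counts tokens other than $w_i$.

The $A$-component of $p_i$ is the $A$-component of $f_{i,A}\mathbf 1[\text{heavy}]$. Since projections are contractions,
$$\mathcal L(p)\le\mathrm{tail}_r(f)+\mathbb E\sum_Af_{i,A}^2\,\mathbf 1[\text{not heavy}].$$
By the triangle inequality, orthogonality and (3), the last term is at most $(\sqrt{\mathcal L(g)}+\sqrt{\tau K_1})^2$. Therefore
$$\mathcal L(p)\le\mathcal L(T)+\mathrm{tail}_r(f)+O(1/s).\tag{5}$$

**Finding the heavy sets.** If $(i,A)$ is heavy, then $\Pr_z[\Delta_{i,A}\ne0]\ge2^{-r}\tau$. There are $2^{O_r(s)}$ choices of the items involved. So with probability at least $2/3$, a sample of $R=O_r(s/\tau)$ backgrounds contains one with $\Delta_{i,A}\ne0$ for every heavy choice.

Run Lemma D.1 on all these backgrounds in parallel and merge the lists. Let $X(w)$ be the set of positions that die in some run. By Markov's inequality, we can fix the backgrounds so that also $\mathbb E|X|\le3R\delta n$. Whenever a heavy set $A$ is missing from the list at $i$, the set $A\cup\{i\}$ meets $X$.

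**The missing sets matter little.** Put
$$W_j=\sum_{(i,A):\,j\in A\cup\{i\}}f_{i,A}^2 .$$
We have $f_{i,A}=f_i^A+f_i^{A\cup\{i\}}$. Apply (4) to the vector $f-\mathbb E_{w_j}f$ for the terms with $j\in A$, and to $f_j$ for those with $j=i$. This gives
$$\frac1n\sum_j\mathbb E W_j^2=O_r(1+\Phi(f)^2)=O_r(s^2).$$
Let $\hat U_{i,t}$ be $U_{i,t}$ restricted to the sets contained in the list at $i$. Two applications of Cauchy–Schwarz give
$$\mathbb E|U_{i,t}-\hat U_{i,t}|\le\Big(\frac{K_1}\tau\Big)^{1/2}\Big(\frac1n\,\mathbb E\sum_{j\in X}W_j\Big)^{1/2}\le\Big(\frac{K_1}\tau\Big)^{1/2}\big(O_r(R\delta s^2)\big)^{1/4}.$$
Choose $\delta=1/\mathrm{poly}$ so that this is at most $1/s$. The lists have length poly, so $|\hat U_{i,t}|\le\mathrm{poly}$.

**Extracting the degree-$t$ parts.** Let $\mathsf N_\rho$ average a function over inputs in which each token other than $w_i$ is kept with probability $\rho$ and otherwise resampled. It multiplies degree-$t$ components by $\rho^t$, and it is an $L^1$ contraction.

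By polynomial interpolation, $p_i$ is a linear combination of the functions $\mathsf N_\rho U_{i,t}$ for $\rho\in\{\frac1{r+1},\frac2{r+1},\dots,1\}$, with coefficients $O_r(1)$. Replacing $U$ by $\hat U$ changes this combination by $O_r(1/s)$ in $L^1$.

Form a hybrid input $\tilde w$ by keeping each of the $n$ tokens with probability $\rho$ and resampling the rest. Then $\rho^{-1}\mathbf 1[i\text{ kept}]\,\hat U_{i,t}(\tilde w)$ is an unbiased estimate of $\mathsf N_\rho\hat U_{i,t}(w)$, and it is bounded by poly. Averaging poly many hybrids gives $L^1$ error $O_r(1/s)$ for the whole combination. Fix masks and replacement tokens that achieve this.

The embedding can now form all the hybrids, and the gathering algorithms run on them in parallel for $3r$ layers. The last update evaluates the combination and clips it to $[0,1]$. Clipping $p$ does not increase its loss, and the clipped functions differ by $O_r(1/s)$ in $L^1$. The loss bound follows from (5).

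**The tail.** Finally,
$$r\cdot\mathrm{tail}_r(f)\le\frac1n\sum_{i,S}|S|\,\mathbb E(f_i^S)^2=\frac1{2n}\sum_j\mathbb E\|f(w)-f(w^{(j)})\|_2^2\le\frac{\Phi(f)}2 .\qquad∎$$

*Proof of Corollary 4.4.* The relation $\Gamma$ defines a graph on the positions of an input. The output at $i$ is determined by the items within distance $c$ of $i$. So resampling $w_j$ changes outputs only in the radius-$c$ ball around $j$ in the old graph or the new one.

Two vertices of such a ball are joined to $j$ by a subtree of a breadth-first search tree. This subtree has at most $2c$ edges and one of at most $(c+1)^3$ shapes. Summing out one leaf at a time shows that each shape has at most $d^{2c}$ embeddings in expectation. The squared size of the ball thus has expectation at most $(c+1)^3d^{2c}$, and
$$\Phi(f)\le\Phi_0:=2(c+1)^{3/2}d^c .$$
Apply Theorem 4.3 with $r=\lceil\Phi_0/(2\varepsilon)\rceil$, increasing $s$ to at least $\Phi_0$ if necessary. ∎

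## Appendix E: Composite Selectors

**Lemma E.1.** *Take a list of at most $m$ tests of size $m$. Suppose that unselected pairs pass none of them, and that every selected pair passes between $\omega$ and $(1+\gamma)\omega$ of them, for some $\omega>0$. Then one layer of size $(m\log(n/\gamma))^{O(1)}$ computes the select-aggregate operation with error at most $2\gamma$.*

*Proof.* For a given query, let $N$ count the pairs consisting of a test and a position that passes it. Let $U$ be the sum of their values. Then $U/N$, taken as $0$ when $N=0$, is within $\gamma$ of the target.

For each test $Z$ and each power of two $c\le2mn$, use one head. It gives logit $\ln c$ to position $1$ and logit $-\lambda\langle\mathbf q,\mathbf k\rangle^2$ to the others. Let $N_Z$ and $U_Z$ be the count and value sum of the positions $j\ge2$ that pass $Z$. As $\lambda\to\infty$, the head can return
$$\frac c{c+N_Z}\qquad\text{and}\qquad\frac{U_Z}{c+N_Z}.$$
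One more head copies the key vectors and value of position $1$. Each state stores its own query vectors.

We claim that $U/N$ is an $m^{O(1)}$-Lipschitz function of these limiting data. Take two instances at distance $\delta\le m^{-C}$, for a large constant $C$. Their integer vectors agree. If both have $N=0$, their outputs agree.

Otherwise choose $c\in[N,2N)$ for an instance with $N>0$. There, every $c/(c+N_Z)$ is at least $1/2$, and so is $N/c$. Hence $N/c$, $U/c$ and their ratio each differ by $O(m\delta)$ between the two instances. For larger $\delta$ the claim is trivial.

Use a Lipschitz extension of this function as the update. A finite $\lambda=O(\log(nm/\gamma))$ adds error at most $\gamma$. ∎

*Proof of Proposition 5.2.* By Beigel and Tarui (1994), the value of a constant-depth circuit of size $k$ is determined by the value of an integer polynomial in its inputs. The polynomial has degree $(\log k)^{O(1)}$ and coefficients bounded by $2^{(\log k)^{O(1)}}$.

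Each monomial is a product of query bits times a product of key bits. So each level set of the polynomial is a test of quasi-polynomial size. The selector is a disjoint union of quasi-polynomially many level sets, and Lemma E.1 applies with $\omega=1$. ∎

*Proof of Theorem 5.1.* Clearly (B) implies (A). Assume (A), and let $P$ be a formula selector of size $k$.

**Encode $P$ by group products.** We use Barrington's theorem over the alternating group $\mathcal A_5$, after balancing the formula. It gives $\ell=k^{O(1)}$ and, for each $\pi\in\mathcal A_5$, tuples $\alpha(a),\beta(b)\in\mathcal A_5^\ell$ determined by the leaf bits of $a$ and $b$ respectively. The product $\alpha_1\beta_1\cdots\alpha_\ell\beta_\ell$ is the identity if $P(a,b)$ holds, and is $\pi$ otherwise.

Choose $\pi$ uniformly. Between each two consecutive factors, insert an independent uniform group element and its inverse, and absorb them into the adjacent factors. The resulting pair of tuples is uniform subject to having identity product if $P(a,b)$ holds. Otherwise it is fully uniform.

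Take $t$ independent encodings and set $n=60^t$. Define a new vocabulary whose tokens have a query half and a key half, each in $\mathcal A_5^{\ell t}$. Let $P^*$ select a pair if all $t$ interleaved products of the first token's query half with the second token's key half are the identity. This is a formula selector of size $(kt)^{O(1)}$. All its rows and columns have density $1/n$.

Fill the unused halves uniformly. The encoding then maps a pair selected by $P$ to a uniform pair in $P^*$, and any other pair to a uniform pair of tokens.

**Extract one test.** Apply (A) to $P^*$ with all values $1$. On uniform tokens the resulting model has loss at most $1/100$. Lemma C.1 gives a one-copy filter of size $m=(kt)^{O(1)}$.

For large $n$, a predictor that uses only its own item has loss above $0.23$. So a random position reaches a selected item with probability at least $1/10$. Choose distinct positions $i,j$ and one of the filter's tests uniformly, obtaining a test $Z$ on tokens. With probabilities taken over uniform pairs of tokens,
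$$\mathbb E_Z\Pr[Z\mid P^*]\ge\frac1{10m},\qquad\mathbb E_Z\Pr[Z]\le\frac m{n-1}.$$
Some $Z$ therefore satisfies $\Pr[Z\mid P^*]-\frac{n-1}{20m^2}\Pr[Z]\ge\frac1{20m}$. For this test,
$$p:=\Pr[Z\mid P^*]\ge\frac1{20m},\qquad\Pr[Z]\le\frac{20m^2}{n-1}.$$

**Pull the test back.** For fixed randomness, composing $Z$ with the encoding gives a test of size $m$ on the original items. Every selected pair passes with probability exactly $p$. Every other pair passes with probability at most $20m^2/(n-1)$.

There are at most $2^k$ patterns of leaf bits. Draw $R=O(mk/\gamma^2)$ independent tests. By a Chernoff bound, with probability at least $2/3$ every selected pair passes $(1\pm\gamma/5)pR$ of them.

Since $m=(kt)^{O(1)}$, we can choose $t=O(k+\log(1/\gamma))$ so that $2^kR\cdot20m^2/(n-1)<1/3$. Then with positive probability, in addition, no unselected pair passes any test.

These tests do not depend on the context length of the original operation. Lemma E.1, applied at that length with $\gamma/2$ in place of $\gamma$, gives (B). ∎
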